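# The cost of reproducing sure independence screening by adaptive subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sure independence screening (SIS) keeps the $d$ columns of an $n\times p$ predictor matrix that have the largest absolute sample correlation with a response. Its subsampled version, BanditSIS, is known to keep the important features when a population gap separates them from the rest. We ask how many entries must be read to return *the same set as SIS*, with probability $1-\delta$, when no gap is assumed. As $\delta\to0$, the answer is the fraction
$$\theta=\frac{\log(d/\delta)}{\log(p/\delta)},$$
in the following sense. Suppose that the rows are i.i.d. with sub-Gaussian coordinates, $\log(np/\delta)$ is at most a small power of $n$, $\theta$ stays away from one, and most pairs of features are not near-duplicates. We give a procedure that reads at most $(1+o(1))\theta np$ entries on average, with no other restriction on the unknown dependence among the variables. On binary noise features, no adaptive procedure improves the constant. We also show that for bounded, uniformly nondegenerate data with $d\le n$ and $\log p\asymp n^\xi$, BanditSIS itself reproduces SIS in time $O(\sqrt np)$ when $1/2<\xi<1$. When $\xi<1/2$, no procedure does so throughout this class at that cost.

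## 1 Introduction

Many data sets have far more features than a regression method can handle, and their analysis begins by discarding most of them. The standard tool for this step is sure independence screening (SIS; Fan and Lv, 2008), which keeps the $d$ features most correlated with the response. SIS reads all $np$ entries of the predictor matrix. Ouyang, He and Meng (2025) proposed BanditSIS, which repeatedly halves the candidate set while enlarging a subsample of rows, at cost $O(\sqrt np)$. They proved that it keeps the important features if a gap in the population correlations exceeds $n^{-1/4}$ by a power of $n$.

That guarantee does not make BanditSIS a substitute for SIS. SIS detects much weaker signals. Moreover, $d$ is usually chosen generously, so the cutoff falls among features whose population correlations are equal. A procedure that returned the same set as SIS would inherit all of its properties, and every later analysis would be unchanged. We study what this costs.

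Finding the largest of many finite sums by adaptive sampling goes back at least to racing (Maron and Moore, 1994; Chen and Ghahramani, 2016). Liu, Wu and Mozafari (2019) used median elimination to find approximately maximal inner products. For exact answers, the closest result is that of Bagaria et al. (2021). In our notation their cost is of order $\sum_j\min\{n,\Delta_j^{-2}\log(np/\delta)\}$, where $\Delta_j$ is the distance of candidate $j$ from the cutoff. For independent noise features a typical $\Delta_j^2$ is about $2\log(p/d)/n$, so this bound is of order $np$.

Work on independent arms shows that, for inferior candidates, $\log p$ can essentially be replaced by $\log d$ (Malloy and Nowak, 2014; Chen, Li and Qiao, 2017; Simchowitz, Jamieson and Recht, 2017). We use that idea, and it suggests the order of our answer for independent features. Baharav and Tse (2019) and Saad, Blanchard and Verzelen (2023) exploit correlation between candidates, again with bounds that depend on gaps. LeJeune, Heckel and Baraniuk (2019) give a lower bound for procedures that sample coordinates uniformly at random. To our knowledge, no earlier result gives a saving for exact recovery without a gap assumption under general dependence, or identifies the optimal fraction.

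This paper makes three contributions.

- We propose PivotSIS, which returns the SIS set with probability $1-\delta$ and reads an expected fraction at most $(1+o(1))\theta$ of the matrix. It needs Conditions 1–3 below: a growth restriction, sub-Gaussian tails, and few near-duplicate pairs. It needs no regression model, sparsity, signal strength or eigenvalue bound. The main step shows that sampling noise creates its own gap.
- We prove a lower bound with the same constant for all adaptive procedures, on binary data. We also give a Gaussian design covered by our upper bound on which BanditSIS, under any schedule, must read almost every entry to reproduce SIS.
- For bounded and uniformly nondegenerate data with $d\le n$, we locate the dimension at which the budget $O(\sqrt np)$ becomes sufficient. If $\log p\asymp n^\xi$ with $0<\xi<1$, the threshold is $\xi=1/2$, and above it BanditSIS needs no modification.

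Section 2 sets up the problem, and Section 3 describes the procedure. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Supplementary Material, which follows the references.

## 2 Background

### 2.1 Sure Independence Screening

The rows $Z_i=(X_{i1},\dots,X_{ip},Y_i)$, $i\in[n]=\{1,\dots,n\}$, are independent copies of $Z=(X_1,\dots,X_p,Y)$. The law of $Z$ and the numbers $p,d,\delta$ may depend on $n$, and all limits are as $n\to\infty$. Our procedures are unaffected by shifting and rescaling variables, so we take each variable to have mean zero and variance one.

Let $\omega_j=\mathbb E X_jY$. Let $\widehat\omega_j(I)$ be the sample Pearson correlation of $X_j$ and $Y$ on the rows $I$, set to zero if undefined, and put $\widehat\omega_j=\widehat\omega_j([n])$. SIS returns the set $\widehat{\mathcal M}_{\rm SIS}$ of the $d$ indices with largest $|\widehat\omega_j|$. Ties are always broken by index.

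BanditSIS starts with $p_0=p$ features. In round $l$ it ranks the remaining features by absolute correlation on the first $n_l$ rows and keeps the best $p_l$, where
$$p_l=\Big\lfloor\frac{p_{l-1}+d}2\Big\rfloor,\qquad n_l=\bigg\lceil\frac{n(\alpha_{l-1}^2+1)}{\alpha_{l-1}^2\sqrt n+1}\bigg\rceil,\qquad \alpha_l=\frac{\alpha}{1.1^l}.\tag{1}$$
It stops when $d$ features remain. We have rounded the subsample sizes up.

A general *procedure* sees the responses for free and reads entries $X_{ij}$ one at a time, adaptively and possibly at random. It then returns $d$ indices. Its *cost* is the number of distinct entries read. Throughout,
$$A=\log\frac d\delta,\qquad B=\log\frac pd,\qquad \theta=\frac A{A+B},\qquad L=\log\frac{np}\delta .$$
If $\log(1/\delta)=o(\log d)$, then $\theta\sim\log d/\log p$.

### 2.2 Motivation

A heuristic calculation explains $\theta$. For independent noise features, the values $\sqrt n\,\widehat\omega_j$ are nearly standard normal, and the SIS cutoff is near $\sqrt{2B}$. A fraction $t$ of the rows estimates $\sqrt n\,\widehat\omega_j$ with standard error $\sqrt{(1-t)/t}$. Only the $d$ winners must be protected from elimination, so a margin of $\sqrt{2A(1-t)/t}$ is enough. A typical feature can be dropped once this margin falls below $\sqrt{2B}$, which happens at $t=\theta$.

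Under dependence the cutoff need not be far from a typical feature. On the other hand, fully read columns then help to predict the others. To compare these effects, consider the influence function of the Pearson correlation,
$$\psi_j=X_jY-\frac{\omega_j}2(X_j^2+Y^2).\tag{2}$$
Write $\|f\|=(\mathbb Ef^2)^{1/2}$. For $R\subset[p]$ and $j\notin R$, define
$$h_j(R)=\min_{\|w\|_1\le1}\Big\|\psi_j-\sum_{r\in R}w_r\psi_r\Big\|.\tag{3}$$
Using the columns in $R$ as control variates multiplies the standard error above by $h_j(R)$. We will show that a typical feature lies below the cutoff by at least about $h_j(R)\sqrt{2B/n}$. The factor $h_j(R)$ cancels, and the same fraction $\theta$ suffices.

## 3 Method

PivotSIS reads a small random set of columns in full. These *pivots* give a lower bound on the SIS cutoff, much as a random sample does in the selection algorithm of Floyd and Rivest (1975). They also serve as control variates. The weights are fitted on a few rows under the constraint $\|w\|_1\le1$, a regression also used for synthetic controls (Chernozhukov, Wüthrich and Zhu, 2021).

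The tuning constants depend only on $n,p,d,\delta$:
$$\epsilon=\frac1{\log(30+A)},\qquad \eta=\sqrt L\,n^{-1/4}\log n,\qquad b=\sqrt{\frac{2B}n},\qquad t_l=2^{l-1}(1+9\epsilon)\theta .$$

**Algorithm 1 (PivotSIS).**

1. Put each feature in $R$ independently with probability $\epsilon\theta$, and read these columns in full. Let $\tau$ be the $d$th largest of $|\widehat\omega_r|$, $r\in R$, with $\tau=0$ if $|R|<d$.
2. Read the first $n_0=\lceil\epsilon\theta n\rceil$ rows in full. Let $\widetilde\psi_j$ be (2) computed with the sample means, variances and correlations of these rows. For each $j\notin R$, let $\widehat w_j$ attain the minimum in
$$\widehat h_j=\eta+\min_{\|w\|_1\le1}\bigg[\frac1{n_0}\sum_{i\le n_0}\Big\{\widetilde\psi_j(Z_i)-\sum_{r\in R}w_r\widetilde\psi_r(Z_i)\Big\}^2\bigg]^{1/2}.$$
3. Draw independent uniform labels $U_1,\dots,U_n$ on $[0,1]$. For $l=1,2,\dots$ while $t_l<1$, read the rows $I_l=\{i:U_i\le t_l\}$ of every remaining feature $j\notin R$ and compute
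$$T_{jl}=\widehat\omega_j(I_l)+\sum_{r\in R}\widehat w_{jr}\{\widehat\omega_r-\widehat\omega_r(I_l)\}.$$
Discard $j$ if $|T_{jl}|+(1-3\epsilon)\widehat h_jb<\tau$.
4. Read the remaining features in full. Among them and the pivots, return the $d$ with largest $|\widehat\omega_j|$.

Steps 1 and 2 read only $o(\theta np)$ entries on average. The regressions are convex quadratic programs, but solving them can take more arithmetic than SIS. PivotSIS therefore saves data access, which matters when entries must be measured, computed or fetched. Running time is addressed in Theorem 3.

## 4 Theoretical Results

We use the following conditions, in which $\xi>0$, $\kappa\ge0$ and $K$ are constants.

- **Condition 1.** $\delta\to0$, $\limsup\theta<1$, and $L\le n^\xi$, where $\kappa+3\xi<1/4$.
- **Condition 2.** $\mathbb E\exp(Y^2/K^2)\le2$ and $\mathbb E\exp(X_j^2/K^2)\le2$ for all $j$.
- **Condition 3.** The number of pairs $(j,r)\in[p]^2$ with $\min_\pm\|\psi_j\pm\psi_r\|<n^{-\kappa}$ is $o(\theta^2p^2)$.

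Condition 1 lets $p$ grow exponentially in a small power of $n$. The case $\theta\to1$ is excluded only because reading everything then attains our bound. Condition 2 is the tail assumption of Ouyang, He and Meng (2025). Condition 3 replaces their gap conditions. It excludes, for example, columns that coincide apart from a few stray entries, which a subsample would miss. It allows all the $\omega_j$ to be equal, and it allows the design to have rank two.

Write $\mathbb E_If$ for the average of $f(Z_i)$ over $i\in I$, and $\mathbb E_n=\mathbb E_{[n]}$. The linearized correlations are
$$G_j=\omega_j+\mathbb E_n\psi_j .$$
Let $\tau_G(R)$ be the $d$th largest of $|G_r|$, $r\in R$, or zero if $|R|<d$. Our main lemma says that a feature which rarely exceeds this cutoff also rarely comes close to it.

**Lemma 1 (Self-generated gap).** *Under Condition 2 there is a constant $C_0=C_0(K)$ with the following property. Let $n\ge3$, $R\subset[p]$, $j\notin R$, $0<\gamma\le1/2$ and $z\ge1$. Suppose that $h=h_j(R)$ satisfies*
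$$\gamma h\ge C_0\bigg\{\Big(\frac L{z\sqrt n}\Big)^{1/2}+\frac{z\log n}{\sqrt n}\bigg\}.\tag{4}$$
*Then*
$$\mathbb P\Big\{|G_j|\ge\tau_G(R)-\frac{(1-\gamma)hz}{\sqrt n}\Big\}\le2\Big[e^{(1+\gamma)^2z^2/2}\,\mathbb P\{|G_j|>\tau_G(R)\}\Big]^{\gamma/(1+\gamma)}+4e^{-L}.$$

Few features can exceed the cutoff, whatever their dependence. On average over $j$, the probability on the right is therefore not much larger than $d/p=e^{-B}$, and we may take $z$ close to $\sqrt{2B}$. For Gaussian vectors, a bound of this kind follows from the shift inequality of Kuelbs and Li (1998). Our proof replaces the shift by a coupling that alters a small fraction of the rows.

**Theorem 1 (Reproducing SIS).** *Under Conditions 1–3, PivotSIS returns $\widehat{\mathcal M}_{\rm SIS}$ with probability at least $1-\delta$ for all large $n$. Its expected cost is at most $(1+o(1))\theta np$.*

Under these conditions PivotSIS has the sure screening property whenever SIS has it. This includes signals weaker than $n^{-1/4}$, which the existing theory of BanditSIS does not cover. The next result shows that the constant is optimal, even when up to half of the retained features are important.

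**Theorem 2 (Lower bound).** *Suppose that $\delta\to0$, $p/d\to\infty$ and $L=o(\sqrt n)$. Let $Y$ be a uniform random sign and let $0\le s\le d/2$. Let $X_{s+1},\dots,X_p$ be independent uniform signs, independent of $(X_1,\dots,X_s,Y)$. Every procedure that returns $\widehat{\mathcal M}_{\rm SIS}$ with probability at least $1-\delta$ has expected cost at least $(1-o(1))\theta np$, even if it knows the law of the data.*

For $s=0$ the functions $\psi_j=X_jY$ are orthonormal, and Conditions 2 and 3 hold. Hence $\theta$ is the optimal worst-case fraction under Conditions 1–3. For instance, if $d=n^{a+o(1)}$ and $p=n^{a'}$ with $0<a<a'$, and $\delta=1/\log n$, this fraction tends to $a/a'$.

When no feature can be predicted well from the others, control variates affect only the constant. We then obtain a saving in running time, over a much wider range of dimensions.

- **Condition 4.** $|Y|\le K$, $|X_j|\le K$ and $h_j([p]\setminus\{j\})\ge h_0$ for all $j$, where $h_0>0$ is a constant.

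**Theorem 3 (BanditSIS without a gap).** *Suppose that Condition 4 holds, $d\le n$, $\log p/\log n\to\infty$, and $\log p=O(n^\xi)$ for some $\xi<1$. There is $c_0=c_0(K,h_0)>0$ such that, if $\alpha=O(1)$ and*
$$\alpha^2\le\frac{c_0\log p}{\sqrt n\log n},$$
*then BanditSIS returns $\widehat{\mathcal M}_{\rm SIS}$ with probability tending to one. Its running time is $O\{\sqrt np(1+\alpha^{-2})\}$.*

A suitable $\alpha$ thus gives time $O(\sqrt np+np\log n/\log p)$. A larger dimension permits a smaller subsample, because it pushes the cutoff further from the bulk. Together with Theorem 2, this gives a threshold.

**Corollary 4.1 (Threshold for the budget $\sqrt np$).** *Let $d\le n$ and $\log p\asymp n^\xi$.*

*(i) If $1/2<\xi<1$ and Condition 4 holds, BanditSIS with any fixed $\alpha>0$ runs in time $O(\sqrt np)$ and returns $\widehat{\mathcal M}_{\rm SIS}$ with probability tending to one.*

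*(ii) If $0<\xi<1/2$, there are laws satisfying Condition 4 on which no procedure of expected cost $O(\sqrt np)$ returns $\widehat{\mathcal M}_{\rm SIS}$ with probability tending to one.*

## 5 Examples

The examples below are analytical; we report no simulations.

### 5.1 Features measured with noise

Suppose that $X_j=H_j+e_j$. Let the errors $e_j$ be symmetric, independent of each other and of $(H_1,\dots,H_p,Y)$, with standard deviations $\nu_j\ge\nu>0$ on the standardized scale. The dependence within $(H_1,\dots,H_p,Y)$ is arbitrary.

The part of $\psi_j$ that is odd in $e_j$ is $e_j(Y-\omega_jH_j)$, and no other $\psi_r$ involves $e_j$. Since $\omega_j^2\le1-\nu_j^2$,
$$h_j([p]\setminus\{j\})^2\ge\nu_j^2\{1-\omega_j^2(1+\nu_j^2)\}\ge\nu^6 .$$
For fixed $\nu$, Condition 3 therefore holds with any $\kappa>0$. Condition 4 holds if the variables are also bounded.

Settings M1 and M4 of Ouyang, He and Meng (2025) satisfy Conditions 2 and 3 in this way. Given the response, and the mixture component in M4, their unstandardized features are Gaussian with covariance $(\Sigma^{-1}+\beta\beta^\top)^{-1}\succeq I/13$.

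### 5.2 Gaussian data

Let $Z$ be Gaussian and put $W_j=X_j-\omega_jY$. The part of $\psi_j$ that is odd in $Y$, with the $W$'s held fixed, is $(1-\omega_j^2)YW_j$. Hence
$$\|\psi_j\pm\psi_r\|^2\ge(1-\omega_j^2)^2\operatorname{var}(X_j\mid X_r,Y)\ge\operatorname{var}(X_j\mid X_r,Y)^3 .$$
Condition 3 holds if this conditional variance is at least $n^{-2\kappa/3}$ for all but $o(\theta^2p^2)$ pairs. No lower bound on eigenvalues is needed.

### 5.3 A design on which racing saves nothing

Call a procedure a *race* if it works as follows. It goes through the rows in order and reads the current row of every remaining feature. It discards features permanently, using only the rows so far and independent randomness. When it stops, it discards all but the $d$ features that it returns. BanditSIS is a race for any choice of $(n_l,p_l)$.

Let $F_1,F_2,Y$ be independent standard normal variables, and let
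$$X_j=F_1\cos(\pi j/p)+F_2\sin(\pi j/p).\tag{5}$$
Here $\|\psi_j\pm\psi_r\|^2=2\pm2\cos\{\pi(j-r)/p\}$. The proportion of exceptional pairs in Condition 3 is thus $O(n^{-\kappa}+1/p)$. Theorem 1 applies whenever Condition 1 holds with $\kappa=1/10$ and $\xi<1/20$.

**Theorem 4 (Failure of racing).** *In design (5) with $d=o(p)$, every race that returns $\widehat{\mathcal M}_{\rm SIS}$ with probability tending to one has expected cost $(1-o(1))np$.*

No retuning of BanditSIS can therefore achieve the guarantee of Theorem 1.

## 6 Conclusion

Under Conditions 1–3, the worst-case cost of reproducing SIS is a fraction $\log(d/\delta)/\log(p/\delta)$ of the predictor matrix, to first order. Independent binary noise is a hardest case, and dependence does not raise the cost if a few columns are read in advance. For bounded, uniformly nondegenerate data with $d\le n$ and $\log p\asymp n^\xi$, $1/2<\xi<1$, BanditSIS already reproduces SIS at its original cost.

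The results are asymptotic, and the lower-order terms of PivotSIS vanish slowly. We have not optimized the range of $\xi$ in Condition 1. We also leave open whether the guarantee of Theorem 1 can be attained in time proportional to the number of entries read.

## Supplementary Material

### S1 Preliminaries

Positive constants $c,C$ may change from line to line. They depend only on the constants in the conditions unless stated otherwise. Let $\bar\Phi$ be the standard normal upper tail. We use four classical results.

- **Bernstein** (Boucheron, Lugosi and Massart, 2013, Section 2.8). A sum of independent centered terms, each bounded by $M$ and with total variance at most $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Mx/3)\}$. If $D_1,\dots,D_m$ are i.i.d. with $\mathbb E|D_1|^k\le k!\,\sigma^2M^{k-2}/2$ for $k\ge2$, their average is within $\sqrt{2\sigma^2x/m}+Mx/m$ of its mean with probability at least $1-2e^{-x}$.
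- **Hoeffding** (1963). The average of $m$ values drawn without replacement from a list in $[-M,M]$ deviates from the list average by at least $x$ with probability at most $2\exp\{-mx^2/(2M^2)\}$.
- **Berry–Esseen** (Petrov, 1975, Chapter V). For $n$ independent copies of a centered variable $f$, the distribution function of the standardized sum is uniformly within $C\mathbb E|f|^3/(\|f\|^3\sqrt n)$ of the normal one.
- **Cramér** (Petrov, 1975, Chapter VIII). A sum of $k$ independent uniform signs is at least $x\sqrt k$ with probability $(1+o(1))\bar\Phi(x)$, uniformly over $0\le x\le x_k$ whenever $x_k=o(k^{1/4})$.

Under Condition 2, each $\psi_j$ is centered with $\mathbb E|\psi_j|^k\le C^kk!$. The same holds for every residual in (3).

**Lemma S1.** *Assume Condition 2, and let $I$ be a fixed set of $m\ge CL$ rows. With probability at least $1-Ce^{-2L}$, all sample variances on $I$ are at least $1/2$ and*
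$$\max_j|\widehat\omega_j(I)-\omega_j-\mathbb E_I\psi_j|\le CL/m .$$

*Proof.* Apply Bernstein's inequality with $x=3L$ and take a union bound over $j$. With the stated probability, the averages of $X_j,Y,X_j^2,Y^2,X_jY$ are all within $C\sqrt{L/m}$ of $(0,0,1,1,\omega_j)$. Near this point the Pearson correlation is a function of the five averages with bounded second derivatives. Its linear term is $\mathbb E_I\psi_j$. ∎

### S2 Proof of Lemma 1

*A direction that favors feature $j$.* Let $\zeta$ be the residual attaining (3), and put $u=\zeta/h$. The optimality condition for projection onto a convex set gives
$$\mathbb E\Big[u\Big(\psi_j-\sum_{r\in R}w_r\psi_r\Big)\Big]\ge h\qquad\text{whenever }\|w\|_1\le1 .$$
Put $a=\max_{r\in R}|\mathbb Eu\psi_r|$, with $a=0$ if $R$ is empty. Then
$$\mathbb Eu\psi_j\ge a+h.\tag{S1}$$

*Truncation.* Choose $M=C\log n$ so that $\mathbb E\zeta^21\{|\zeta|>M\}\le n^{-2}$. Let $v$ be $u1\{|\zeta|\le M\}$ minus its mean, and let $\lambda=z/\sqrt n$. Then $\mathbb Ev=0$, $\|v\|\le1$, $|v|\le2M/h$ and $\|v-u\|\le1/(nh)$. For $C_0$ large, (4) gives
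$$|\lambda v|\le\gamma/2,\qquad \max_{r\in[p]}|\mathbb E(v-u)\psi_r|\le C/(nh)\le\gamma h/8.\tag{S2}$$

*Coupling.* Let $P$ be the law of $Z$, and define a probability measure by $dQ=(1+\lambda v)\,dP$. Take a maximal coupling $(Z,Z')$ of $P$ and $Q$. Restricted to $\{Z\ne Z'\}$, its marginals are $\lambda v_-\,dP$ and $\lambda v_+\,dP$. Thus $D_r=\psi_r(Z')-\psi_r(Z)$ has mean $\lambda\mathbb Ev\psi_r$, and by Cauchy–Schwarz
$$\mathbb E|D_r|^k\le2^{k-1}\lambda\,\mathbb E(|v||\psi_r|^k)\le\lambda C^kk!\,.$$

Couple the $n$ rows independently in this way, and put $G_r'=\omega_r+n^{-1}\sum_i\psi_r(Z_i')$. By Bernstein's inequality and (4), with probability at least $1-2pe^{-2L}\ge1-2e^{-L}$,
$$\max_r|G_r'-G_r-\lambda\mathbb Ev\psi_r|\le C\big(\sqrt{\lambda L/n}+L/n\big)\le\lambda\gamma h/8 .$$
Let $\tau_G'(R)$ be the cutoff computed from $G'$. Order statistics are 1-Lipschitz in the maximum norm. On the event above, (S1) and (S2) therefore give
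$$G_j'\ge G_j+\lambda(a+h-\gamma h/4),\qquad \tau_G'(R)\le\tau_G(R)+\lambda(a+\gamma h/4).$$
So $G_j\ge\tau_G(R)-(1-\gamma)h\lambda$ implies $G_j'>\tau_G'(R)$. With $E=\{|G_j|>\tau_G(R)\}$, we obtain
$$\mathbb P\{G_j\ge\tau_G(R)-(1-\gamma)h\lambda\}\le Q^n(E)+2e^{-L}.\tag{S3}$$

*Change of measure.* For $|x|\le\gamma/2$, Taylor's theorem gives
$$(1+x)^{1+\gamma}\le1+(1+\gamma)x+\gamma(1+\gamma)^2x^2/2 .$$
By Hölder's inequality,
$$Q^n(E)\le P^n(E)^{\gamma/(1+\gamma)}\big\{\mathbb E(1+\lambda v)^{1+\gamma}\big\}^{n/(1+\gamma)}\le\big\{e^{(1+\gamma)^2z^2/2}P^n(E)\big\}^{\gamma/(1+\gamma)} .$$
Insert this in (S3). The same argument with $-v$ in place of $v$ handles $-G_j$. Adding the two bounds proves the lemma. ∎

### S3 Proof of Theorem 1

Condition 1 gives $\xi<1/12$, $A\to\infty$ and $A\le CB$. Consequently, for large $n$,
$$\frac1\theta\le\min(L,CB),\qquad 1-\theta\ge c,\qquad \epsilon\ge\frac1{\log n},\qquad \epsilon\to0,\qquad \epsilon^2A\to\infty,\qquad \frac{\epsilon^2B}{\log B}\to\infty.\tag{S4}$$
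The number of rounds is between $1$ and $CL$. We regard $T_{jl}$ as defined for all $j\notin R$ and all rounds, including those after $j$ is discarded. Write $h_j=h_j(R)$ and $\tau_G=\tau_G(R)$.

**Step 1: two likely events.** Let $\mathcal D$ be the event that, for all $i,j,r$,
$$|\psi_j(Z_i)|\le CL,\qquad |\widehat\omega_j-G_j|\le CL/n,$$
$$|\mathbb E_{[n_0]}\widetilde\psi_j\widetilde\psi_r-\mathbb E\psi_j\psi_r|+|\mathbb E_n\psi_j\psi_r-\mathbb E\psi_j\psi_r|\le C\sqrt{L/n_0}.\tag{S5}$$
This event depends only on the data, and we claim that $\mathbb P(\mathcal D^c)\le Ce^{-L}$.

All entries are at most $C\sqrt L$ in absolute value except with probability $e^{-L}$. This gives the first bound, and Lemma S1 gives the second. For (S5), consider the $O(p^2)$ monomials of degree at most four in $X_j,X_r,Y$. Truncating them at $CL^2$ changes their means by $O(e^{-L})$ and leaves the observed values unchanged on the preceding event. By Bernstein's inequality, except with probability $Ce^{-L}$, their averages over the first $m\in\{n_0,n\}$ rows have errors at most $C(\sqrt{L/m}+L^3/m)$. This is at most $C\sqrt{L/n_0}$ because $L^5\le n_0$. Both empirical quantities in (S5) are Lipschitz functions of these averages near their population values, which proves the claim.

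By (S4), the right side of (S5) is $o(\eta^2)$. The quadratic forms defining $h_j$ and $\widehat h_j$ have coefficient vectors of $\ell_1$ norm at most two. Put $\zeta_j=\psi_j-\sum_r\widehat w_{jr}\psi_r$. On $\mathcal D$, for every $R$ and $j\notin R$, it follows that
$$\mathbb E_n\zeta_j^2\le\widehat h_j^2,\qquad \eta\le\widehat h_j\le h_j+2\eta.\tag{S6}$$

Let $\mathcal U$ be the event that, in every round,
$$\big||I_l|-nt_l\big|\le n^{3/4}t_l,\qquad \max_j|\widehat\omega_j(I_l)-\omega_j-\mathbb E_{I_l}\psi_j|\le CL^2/n .$$
Since $nt_l\ge n/L$, Bernstein's inequality and Lemma S1, applied given the labels, show that $\mathbb P(\mathcal U^c)\le Ce^{-L}$.

**Step 2: the error of $T_{jl}$.** Let $\mathbb P^*$ denote probability given the data and $R$, so that only the labels are random. We claim that on $\mathcal D$, for $\epsilon\le a\le1$,
$$\mathbb P^*\big(\mathcal U,\ |T_{jl}-\widehat\omega_j|>a\widehat h_jb\big)\le2\exp\{-(1-\epsilon)a^2At_l/\theta\}.\tag{S7}$$
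On $\mathcal D\cap\mathcal U$,
$$T_{jl}-\widehat\omega_j=\frac W{|I_l|}+O(L^2/n),\qquad W=\sum_{i=1}^n(1\{U_i\le t_l\}-t_l)\{\zeta_j(Z_i)-\mathbb E_n\zeta_j\}.$$
Here $L^2/n\le n^{-5/6}$, while $\widehat h_jb\ge\eta b\ge n^{-3/4}$. So the event in (S7) implies
$$|W|>x:=(1-\epsilon/4)\,nt_la\widehat h_jb .$$

Under $\mathbb P^*$, the terms of $W$ are independent, centered and bounded by $CL$. By (S6) and $t_l\ge\theta$, their total variance is at most $V=nt_l(1-\theta)\widehat h_j^2$. We have $Lx/V\le CLb/\eta=o(\epsilon)$. Since $B/(1-\theta)=A/\theta$, we also have
$$x^2/(2V)=(1-\epsilon/4)^2a^2At_l/\theta .$$
Bernstein's inequality now gives (S7).

**Step 3: correctness.** The set $\widehat{\mathcal M}_{\rm SIS}$ is fixed under $\mathbb P^*$, and each of its members satisfies $|\widehat\omega_j|\ge\tau$. If a member is discarded in round $l$, then $|T_{jl}-\widehat\omega_j|>(1-3\epsilon)\widehat h_jb$. For small $\epsilon$, we have $(1-\epsilon)(1-3\epsilon)^2(1+9\epsilon)\ge1+\epsilon$. By (S7), the probability that any member is discarded is at most
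$$2d\sum_{l\ge1}e^{-2^{l-1}(1+\epsilon)A}+Ce^{-L}\le4\delta e^{-\epsilon A}+\frac{C\delta}{np}=o(\delta).$$
If no member is discarded, the algorithm returns $\widehat{\mathcal M}_{\rm SIS}$.

**Step 4: few features are close to the cutoff.** Call $j\notin R$ *close* if $|\widehat\omega_j|\ge\tau-(1-2\epsilon)\widehat h_jb$. On $\mathcal D$ we have $|\tau-\tau_G|\le CL/n=o(\eta b)$. By (S6), a close feature then satisfies
$$|G_j|\ge\tau_G-\{(1-2\epsilon)h_j+3\eta\}b .$$
It therefore satisfies at least one of the following:

1. $|G_j|>\tau_G$;
2. $\epsilon h_j\ge3\eta$ and $|G_j|\ge\tau_G-(1-\epsilon)h_jb$;
3. $\tau_G-g\le|G_j|\le\tau_G$, where $g=3\eta b/\epsilon$.

Let $N_1,N_2,N_3$ count the features outside $R$ with these properties. We show that each count has mean $o(\theta p)$.

For $N_1$, list the features in decreasing order of $|G_j|$. Each is a pivot independently with probability $\epsilon\theta$. Thus $N_1$ is stochastically dominated by the waiting time for $d$ successes, and
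$$\frac{\mathbb EN_1}p\le\frac{e^{-B}}{\epsilon\theta}=o(\theta).\tag{S8}$$

For $N_2$, condition on $R$ and apply Lemma 1 with
$$\gamma=\epsilon/4,\qquad z=\frac{1-\epsilon}{1-\gamma}\sqrt{2B}.$$
Hypothesis (4) holds because $\gamma h_j\ge3\eta/4$, while its right side is $o(\eta)$. Also $(1+\gamma)^2z^2/2\le(1-\epsilon/2)B$. Average over $j$ and $R$, and use Jensen's inequality, (S8) and (S4):
$$\frac{\mathbb EN_2}p\le2\Big(\frac{e^{-\epsilon B/2}}{\epsilon\theta}\Big)^{\gamma/(1+\gamma)}+4e^{-L}\le2e^{-c\epsilon^2B}+4e^{-L}=o(\theta).$$

For $N_3$, note that $N_3^2$ is at most the number of pairs with $\min_\pm|G_j\pm G_r|\le g$. Take a pair that is not exceptional in Condition 3, and let $f=\psi_j\pm\psi_r$. Splitting at $|f|=C\log n$ gives $\mathbb E|f|^3\le C\|f\|^2\log n$, because $\|f\|\ge n^{-\kappa}$. By the Berry–Esseen theorem,
$$\mathbb P(|G_j\pm G_r|\le g)\le Cn^\kappa\Big(\sqrt ng+\frac{\log n}{\sqrt n}\Big)\le CLn^{\kappa-1/4}\log^2n=o(L^{-2}).$$
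The last step uses $\kappa+3\xi<1/4$. Since $\theta\ge1/L$, Condition 3 gives $\mathbb EN_3^2=o(\theta^2p^2)$. Hence $\mathbb EN_3=o(\theta p)$.

**Step 5: cost.** The pivots and the first $n_0$ rows have expected cost $o(\theta np)$. The complement of $\mathcal D\cap\mathcal U$ contributes at most $Cnpe^{-L}=o(1)$. By Step 4, close features contribute $o(\theta np)$ even if they are read in full.

If a feature that is not close survives round $l$, then $|T_{jl}-\widehat\omega_j|>\epsilon\widehat h_jb$. By (S7), this happens together with $\mathcal U$ with conditional probability at most $2\exp(-2^{l-1}\epsilon^2A)$. On $\mathcal U$, the next round or the final full reading costs at most $(2+o(1))nt_l$ for that feature. Its expected cost is therefore at most
$$(1+o(1))nt_1\Big\{1+\sum_{l\ge1}2^{l+1}e^{-2^{l-1}\epsilon^2A}\Big\}=(1+o(1))\theta n .$$
Summing over the features completes the proof. ∎

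### S4 Proof of Theorem 2

In this proof $\epsilon\in(0,1)$ is fixed, and constants may depend on it. Put $t=(1-\epsilon)\theta$. Suppose that, along a subsequence, a procedure has expected cost at most $(1-\epsilon)tnp$. We show that its error probability eventually exceeds $\delta$.

Call the columns $j>s$ *noise columns*, and put $S_j=\sum_iX_{ij}Y_i$. Let $\mathcal F$ be generated by the responses, the first $s$ columns, the random seed, and all queries and answers. A given sequence of queries and answers constrains only the queried entries. Given $\mathcal F$, the unread entries of the noise columns are therefore independent uniform signs.

Define $z$ by $\bar\Phi(z)=\epsilon d/(128p)$, and put $z'=z+5/\sqrt L$. Then $z\to\infty$, $z^2\le2B+C\le3L$ and $z'^2\le z^2+C$. In particular $z'=o(n^{1/4})$.

*A likely event.* The output contains at least $d/2$ noise columns. Let $\mathcal H$ be the event that all of them have $|S_j|>z\sqrt n$. By Markov's inequality and Cramér's theorem,
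$$\mathbb P(\mathcal H)\le(2/d)\,4p\,\bar\Phi(z)=\epsilon/16 .$$

Call a column *light* if at most $tn$ of its entries were read. The expected number of light columns is at least $\epsilon p$. So there are at least $\epsilon p/2$ of them with probability at least $\epsilon/2$. Let $J$ be the set of light noise columns outside the output, and let bars denote sample means. Since $d=o(p)$, the $\mathcal F$-measurable event
$$\mathcal K=\big\{|J|\ge\epsilon p/3,\quad \mathbb P(\mathcal H\mid\mathcal F)\le1/2,\quad |\bar Y|\le1/L\big\}$$
has probability at least $\epsilon/2-\epsilon/8-L^2/n\ge\epsilon/4$.

*A light column may be a winner.* Each $j\in J$ has at least $(1-t)n\ge\epsilon n$ unread entries. Consider the event that their contribution to $S_j$ has size at least $z'\sqrt n$ and the same sign as the part already read. Cramér's theorem and the estimate $\bar\Phi(x)\asymp e^{-x^2/2}/x$ give
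$$\mathbb P(|S_j|\ge z'\sqrt n\mid\mathcal F)\ge\frac12\bar\Phi\Big(\frac{z'}{\sqrt{1-t}}\Big)\ge c\,\bar\Phi(z)\exp\Big(-\frac{Bt}{1-t}\Big)\ge\frac{c\,\delta e^{\epsilon A}}p .$$
The last step uses $Bt/(1-t)\le(1-\epsilon)B\theta/(1-\theta)=(1-\epsilon)A$.

Let $E$ be the event that some noise column in the output has $|S_j|\le z\sqrt n$ and some column in $J$ has $|S_j|\ge z'\sqrt n$. These two requirements concern disjoint sets of columns, so they are independent given $\mathcal F$. Therefore
$$\mathbb P(E\cap\mathcal K)\ge\frac\epsilon8\big\{1-\exp(-c\delta e^{\epsilon A})\big\}.\tag{S9}$$

*The output is then wrong.* We have $\max_{j>s}|\bar X_j|\le2\sqrt{L/n}$ except with probability $2pe^{-2L}\le\delta$. For a noise column,
$$\rho_j:=\sqrt{n(1-\bar Y^2)}\,|\widehat\omega_j|=\frac{|S_j/\sqrt n-\sqrt n\bar X_j\bar Y|}{\sqrt{1-\bar X_j^2}} .$$
Suppose that the bound on the $\bar X_j$ holds and $\mathcal K$ occurs. If $|S_j|\le z\sqrt n$, then $L^2=o(n)$ gives
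$$\rho_j\le(z+2/\sqrt L)(1+4L/n)<z+3/\sqrt L .$$
If $|S_j|\ge z'\sqrt n$, then $\rho_j\ge z+3/\sqrt L$. So on $E$ an omitted column strictly beats a returned one.

The error probability is thus at least the right side of (S9) minus $\delta$. Since $\delta\to0$ and $A\to\infty$, the right side of (S9) divided by $\delta$ tends to infinity. This is a contradiction. The expected cost therefore eventually exceeds $(1-\epsilon)^2\theta np$, and $\epsilon$ was arbitrary. ∎

### S5 Proofs of Theorem 3 and Corollary 4.1

For Theorem 3, take $\delta=1/n$ in the definition of $L$. Then $L\sim B\sim\log p$. Condition 4 implies Condition 2 with a larger constant.

*The schedule.* From (1), the sequence $n_l$ is nondecreasing and
$$n_1\ge\tfrac12\min(n,\sqrt n/\alpha^2),\qquad n_l\le1+\sqrt n(1+1.21^{l-1}\alpha^{-2}),\qquad 0\le n-n_l\le n^{3/2}\alpha_{l-1}^2 .$$
Also $p_l-d=\lfloor(p-d)/2^l\rfloor$. Put $l_0=\lfloor12\log n\rfloor$. For large $n$, we have $n_l=n$ for $l\ge l_0$, and $p_l\ge p/n^9>d$ for $l\le l_0$.

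The number of entries read is at most
$$dn+p\sum_{l\ge1}2^{1-l}n_l=O\{\sqrt np(1+\alpha^{-2})\}.$$
Running sums and linear-time selection give the same bound on time.

*The gap.* For each $j$, apply Lemma 1 with $R_j=[p]\setminus\{j\}$, $\gamma=1/2$ and $z=\frac23\sqrt B$. The right side of (4) tends to zero, so the hypothesis holds. At most $d$ indices satisfy $|G_j|>\tau_G(R_j)$, and $\tau_G(R_j)\le\tau_G([p])$. By Jensen's inequality,
$$\mathbb E\,\#\big\{j:|G_j|\ge\tau_G([p])-\tfrac13h_0\sqrt{B/n}\big\}\le2pe^{-B/6}+4pe^{-L}.$$

Let $\tau^*$ be the $d$th largest $|\widehat\omega_j|$, and put $g=\frac14h_0\sqrt{B/n}$. Then $g\to0$ and $L/n=o(g)$. By Lemma S1 and Markov's inequality, with probability tending to one all full-sample variances are at least $1/2$ and
$$\#\{j:|\widehat\omega_j|\ge\tau^*-g\}\le pe^{-B/7}\le p/(2n^9).\tag{S10}$$

*No winner is lost.* Permuting the rows uniformly at random does not change their law. We may therefore condition on data with the two properties just stated and treat the row order as random.

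Call feature $j$ *inaccurate* in round $l$ if its correlation on the first $n_l$ rows differs from $\widehat\omega_j$ by at least $g/2$. This definition applies whether or not $j$ remains a candidate. The correlation is a Lipschitz function of five bounded averages near their full-sample values. By Hoeffding's inequality, the probability of inaccuracy is at most $10\exp(-cn_1g^2)$. This is at most $n^{-10}$ if $c_0$ is small enough.

By a union bound and Markov's inequality, the following holds in all rounds $l\le l_0$ with probability at least $1-l_0(dn^{-10}+2/n)$. No member of $\widehat{\mathcal M}_{\rm SIS}$ is inaccurate, and at most $p/(2n^9)$ features are inaccurate.

In such a round, every member has absolute subsample correlation above $\tau^*-g/2$. By (S10), at most $p/n^9\le p_l$ features do. All members are therefore kept. From round $l_0$ onward the correlations are exact, which proves Theorem 3. ∎

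Part (i) of the corollary follows because $\log p/(\sqrt n\log n)\to\infty$.

For part (ii), take the law in Theorem 2 with $s=0$. It satisfies Condition 4 with $K=h_0=1$. If a procedure has error probability $e_n\to0$, apply Theorem 2 with $\delta=\max(e_n,1/n)$. Then $L\asymp n^\xi=o(\sqrt n)$ and $\theta\ge1/L$. The expected cost is at least $cn^{1-\xi}p$, which is not $O(\sqrt np)$. ∎

### S6 Proof of Theorem 4

Fix $\epsilon,\epsilon'\in(0,1)$ and put $m=\lfloor(1-\epsilon)n\rfloor$. Let $D$ be the set of features discarded before row $m+1$ is read. The cost is at least $m(p-d-|D|)$, so it suffices to show that $\mathbb E|D|=o(p)$.

Let $\mathbf F$ be the column-centered $n\times2$ matrix of observed factors, with rows $\mathbf f_i^\top$. Let $\mathbf y$ be the response vector, and let $|\cdot|$ denote Euclidean length. Define
$$S=\mathbf F^\top\mathbf F,\qquad a_j=(\cos(\pi j/p),\sin(\pi j/p))^\top,\qquad u_j=\frac{S^{1/2}a_j}{|S^{1/2}a_j|},\qquad v=S^{-1/2}\mathbf F^\top\mathbf y .$$
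Then $\widehat\omega_j$ equals $u_j^\top v$ up to a positive factor common to all $j$.

Let $\mathcal F$ be generated by all the factors, $Y_1,\dots,Y_m$ and the random seed. The set $D$ is $\mathcal F$-measurable. Given $\mathcal F$, the vector $v$ is normal. Its conditional mean $\mu$ satisfies $\mathbb E|\mu|^2\le2$. Its conditional covariance
$$S^{-1/2}\Big(\sum_{i>m}\mathbf f_i\mathbf f_i^\top\Big)S^{-1/2}$$
tends to $\epsilon I$ in probability. Also $S/n\to I$ in probability.

For large $n$ there is thus an $\mathcal F$-measurable event of probability at least $1-\epsilon'$ with two properties. The conditional density of $v$ on the unit disc is at least a constant $c=c(\epsilon,\epsilon')>0$, and $S$ has condition number at most two.

On this event, the lines spanned by the $u_j$ meet at angles of at least $\pi/(\sqrt2p)>2/p$. Feature $j$ has the strictly largest absolute correlation whenever $v$ is within angle $1/p$ of $u_j$. These events are disjoint, and each has conditional probability at least $c/p$. The race errs if the best feature lies in $D$, so
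$$\mathbb P(\text{error})\ge c\,(\mathbb E|D|/p-\epsilon').$$
The left side tends to zero, and $\epsilon'$ was arbitrary. Hence $\mathbb E|D|=o(p)$. Letting $\epsilon\to0$ completes the proof. ∎
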